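# ONE INTERACTION TERM CAN MAKE BIC INCONSISTENT FOR THE NUMBER OF LATENT RISK GROUPS

Claude

*Autonomous unpublished manuscript*

To determine the number of risk groups in the latent cure rate marker model, we study criteria that subtract $\kappa\log n$ per parameter from the maximized log-likelihood; BIC has $\kappa=1/2$. Group membership follows a multinomial logistic regression on one bounded continuous marker and finitely many discrete covariates. Its coefficients are unrestricted, the other parameters lie in a compact set, and the number of groups has a fixed upper bound. When the marker has no interactions, the criterion is consistent for all such correctly specified models if and only if $\kappa\ge1/2$. When it has one interaction term, the corresponding condition is $\kappa\ge2/3$. In particular, there are designs of fixed dimension in which no covariate affects survival and BIC reports more than one risk group with probability tending to one.

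**1. Introduction.** Men treated for prostate cancer are commonly assigned to risk groups by cutoffs on prostate-specific antigen (PSA), Gleason score and tumor stage. Kim, Xi and Chen (2009) replaced these cutoffs with the latent cure rate marker (LCRM) model, in which each group has its own cure rate and membership follows a multinomial logistic regression. A main purpose of the model is to let the data determine the number of groups. They found three, and motivated two of their selection criteria through a penalty on dimension. The underlying question is how much improvement in fit should be required before another group is accepted.

The usual answer is the Bayesian Information Criterion (BIC) of Schwarz (1978), which charges $\frac12\log n$ per parameter. BIC is consistent for regular mixtures with constant weights and compact parameter sets [Keribin (2000)]. For such location mixtures, a penalty of order $\log\log n$ already suffices [Gassiat and van Handel (2013)]. The correction of BIC for singular models also lowers the penalty [Drton and Plummer (2017)]. These results suggest that BIC is conservative. However, the membership coefficients of the LCRM model have no natural bound, since deterministic classification arises when they tend to infinity.

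We leave these coefficients unrestricted and consider the type of covariates found in the prostate cancer study: one continuous marker together with discrete factors. Under the conditions of Section 2, we obtain three conclusions. First, BIC is consistent if the marker enters only through a main effect, or if there are at least two true groups. Second, one marker-by-treatment interaction can make BIC inconsistent when there is a single true group. This can happen with independent covariates, and in another design it happens when at most six groups are fitted. Third, the smallest constant that works for all designs with one interaction is exactly $2/3$.

The source of the failure is simple. A steep membership model can isolate short ranges of the marker in which outcomes happen to be unusual, and each freely placed range adds about $\log n$ to the log-likelihood. A range has two endpoints, so one expects it to cost two parameters, which is what BIC charges. With an interaction, three parameters can place two ranges. We show that this rate cannot be improved.

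The model and the criteria are described in Section 2. Sufficient penalties are obtained in Section 3, and their sharpness is established in Section 4. Section 5 returns to the prostate cancer study, and Section 6 discusses related work and limitations. All proofs are in the Appendix.

## 2. The models.

2.1. *Preliminary.* Let $y$ be the observed time and $\nu$ the failure indicator. The LCRM model with $G$ groups has survival function

$$(1)\qquad S(y|\mathbf x,\mathbf z)=\sum_{k=1}^G\pi_k(\mathbf z)\exp\bigl(-\theta_k[1-\exp\{-e^{\mathbf x'\boldsymbol\beta}H_0(y)\}]\bigr),$$

where

$$\pi_k(\mathbf z)=\frac{e^{\ell_k}}{\sum_{j=1}^Ge^{\ell_j}},\qquad \ell_k=\mathbf z'\boldsymbol\phi_k .$$

The cure rate of group $k$ is $e^{-\theta_k}$. The baseline hazard $h_0$, with integral $H_0$, takes the values $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_J)$ on $J$ fixed time intervals.

It is customary to impose $\theta_1<\cdots<\theta_G$ and $\boldsymbol\phi_G=0$. By relabeling, translation and continuity, these constraints do not change the supremum of the likelihood. We therefore drop them for fitted parameters.

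2.2. *Covariates and selection criteria.* Let $u\in[0,1]$ be the marker. The discrete covariates define a stratum $s$, which takes finitely many values. We assume that

$$(2)\qquad \mathbf z=(\mathbf w_s',\,u\mathbf v_s')',\qquad \ell_k=\mathbf w_s'\mathbf a_k+u\,\mathbf v_s'\mathbf b_k,$$

where $\mathbf w_s\in\mathbb R^d$ and $\mathbf v_s\in\mathbb R^p$ both have first coordinate 1. Thus $p=1$ means that the marker has only a main effect, and $p=2$ means that it has one interaction term. Interactions among the discrete covariates may be included in $\mathbf w_s$. The vector $\mathbf x$ is any fixed subvector of $\mathbf z$ without the intercept. Each additional group brings $d+p+1$ parameters.

We use the following conditions.

(C1) The $n$ subjects are independent and identically distributed. Every stratum has positive probability, and the density of $u$ given $s$ is bounded above and away from zero on $[0,1]$.

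(C2) The censoring time is positive and bounded. Given $s$, it is independent of the marker and the failure time.

(C3) Each $\theta_k$ lies in a fixed nondegenerate compact interval in $(0,\infty)$, and $(\boldsymbol\beta,\boldsymbol\lambda)$ lies in a fixed compact set on which all $\lambda_j>0$. The $\boldsymbol\phi_k$ are unrestricted.

(C4) The data follow (1) with parameters as in (C3), finite membership coefficients and $G_0$ groups having distinct cure rates.

Let $\gamma$ denote all the parameters, and let $p_\gamma$ and $p_0$ be the fitted and true conditional densities of $(y,\nu)$. Write

$$l_n(\gamma)=\sum_{i=1}^n\log\frac{p_\gamma}{p_0}(y_i,\nu_i|s_i,u_i),\qquad R_n(G)=\sup_\gamma l_n(\gamma),$$

where the supremum is over the model with $G$ groups. For fixed $\kappa>0$ and $G_{\max}\ge G_0$, define

$$(3)\qquad \hat G_\kappa=\mathop{\arg\max}_{1\le G\le G_{\max}}\{R_n(G)-\kappa(d+p+1)G\log n\}.$$

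This estimator does not depend on $p_0$, and $\hat G_{1/2}$ is the BIC estimator. We call $\hat G_\kappa$ consistent if $P(\hat G_\kappa=G_0)\to1$. The design and $G_{\max}$ stay fixed as $n\to\infty$.

**3. Sufficient penalties under the LCRM model.** We first bound the improvement in fit that superfluous groups can produce.

THEOREM 1. *Assume* (C1)–(C4). *For fixed $G\ge G_0$,*

$$R_n(G)\le c\log n+o_P(\log n),$$

*where $c$ may be taken to be any of the following:*

(a) $c=(d+p)(\lfloor G/G_0\rfloor-1)$;

(b) $c=(2d/3+p)(G-1)-1$, *provided that $G\ge2$;*

(c) $c=(d/2+1)(G-1)-1$, *provided that $G\ge2$ and $p=1$.*

*For $G<G_0$, there is a $c'>0$ such that $P\{R_n(G)\le-c'n\}\to1$.*

The proof reduces the likelihood problem to counting the possible positions of short marker intervals occupied by a group. Such an interval occurs where three logits nearly coincide. The factors $2/3$ and $1/2$ come from a rank inequality for these coincidences, given in Lemma A.4. Comparing the bounds with the penalty in (3) gives the next theorem.

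THEOREM 2. *Assume* (C1)–(C4). *Then $\hat G_\kappa$ is consistent in each of the following cases:*

(i) *$G_0\ge2$ and $\kappa\ge1/2$;*

(ii) *$p=1$ and $\kappa\ge1/2$;*

(iii) *$p\ge2$ and $\kappa\ge(2d/3+p)/(d+p+1)$.*

*For $p=2$, the last condition is $\kappa\ge2/3$.*

No restriction is placed on the joint distribution of the discrete covariates.

**4. Spurious risk groups under the LCRM model.** Let $T\in\{0,1\}$ be a treatment indicator, and consider the three logits

$$(4)\qquad (2-T)(u+\alpha_1),\qquad (1+T)(\alpha_2-u),\qquad \alpha_3 .$$

The third is strictly the largest exactly when

$$\alpha_2-\frac{\alpha_3}{1+T}<u<\frac{\alpha_3}{2-T}-\alpha_1 .$$

The length of this interval is $\frac32\alpha_3-\alpha_1-\alpha_2$ in both treatment arms. Given any $u_0$, $u_1$ and $\varepsilon>0$, take

$$(5)\qquad \alpha_1=u_1-2u_0-\varepsilon,\qquad\alpha_2=2u_1-u_0,\qquad\alpha_3=2(u_1-u_0).$$

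Then the interval is $(u_0,u_0+\varepsilon)$ when $T=0$ and $(u_1,u_1+\varepsilon)$ when $T=1$. Three coefficients have placed two short intervals at arbitrary positions. The slopes in $u$ are fixed, so they can be shared by many copies of this construction.

We consider three designs. In each, the strata are equally likely and $u$ is uniform and independent of the stratum. The first two contain the single marker interaction $uT$, so that $p=2$.

*Design* I. Let $m=2^r$ with $r\ge2$. The discrete covariates are $T$, another $3r$ binary variables, and $m$ scores $\zeta_1,\ldots,\zeta_m\in\{0,1,2\}$. They are independent and uniform, and each has a linear main effect. Thus $d=m+3r+2$.

*Design* II. A stratum consists of $T$, one of $r$ blocks, and one of the four patterns

$$(6)\qquad (i,j,k)=(1,3,2),\ (2,4,1),\ (3,1,4),\ (4,2,3).$$

Define $(\zeta_1,\ldots,\zeta_4)$ by $\zeta_i=1+T$, $\zeta_j=-3$ and $\zeta_k=2-T$, with the remaining entry zero. Each block has three covariates, equal to $(\zeta_1,\zeta_2,\zeta_3)$ for subjects in that block and to zero otherwise. We also include the intercept, three pattern indicators and $T$, so that $d=3r+5$. One column is redundant, and removing it would only lower the penalty.

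*Design* III. There is one factor with $d$ levels and no interaction, so that $p=1$.

THEOREM 3. *Assume* (C1)–(C4) *with $G_0=1$, true $\boldsymbol\beta=0$ and the same censoring distribution in all strata. Then*

$$R_n(G)-R_n(1)\ge f\log n-o_P(\log n)$$

*for the values of $G$ and $f$ in Table* 1. *Consequently, $P(\hat G_\kappa>1)\to1$ whenever $G_{\max}\ge G$ and $\kappa$ is less than the value in the last column.*

TABLE 1
*Gain in log-likelihood from spurious groups*

| Design | $G$ | $f$ | $f/\{(d+p+1)(G-1)\}$ |
|---|---|---|---|
| I | $3m(m+2)+1$ | $2m(m-1)(m-2)$ | $\dfrac{2(m-1)(m-2)}{3(m+2)(m+3r+5)}$ |
| II | $6$ | $8r$ | $\dfrac{8r}{5(3r+8)}$ |
| III | $3$ | $d$ | $\dfrac{d}{2(d+2)}$ |

BIC therefore fails in Design I with $r=7$ and $G_{\max}$ large enough, and in Design II with $r\ge41$ and $G_{\max}=6$. In both cases the outcome is independent of all the covariates. The last column of Table 1 tends to $2/3$ in Design I and to $1/2$ in Design III. Together with Theorem 2, this gives our main result.

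THEOREM 4. *For $p=1$, the estimator $\hat G_\kappa$ is consistent for every model satisfying* (C1)–(C4) *and every fixed $G_{\max}\ge G_0$ if and only if $\kappa\ge1/2$. For $p=2$, the same statement holds if and only if $\kappa\ge2/3$.*

**5. Implications for the prostate cancer study.** The membership model of Kim, Xi and Chen (2009) contains log PSA, two Gleason indicators, tumor stage and year of surgery. They treat year as continuous. If it is recorded as a calendar year and $u$ is rescaled log PSA, the model has the form (2) with $d=5$ and $p=1$. Condition (C2) then allows follow-up to depend on the year of surgery. Under (C1)–(C4), Theorem 2 shows that the BIC penalty of $3.5\log n$ per group is consistent, with no bound on the membership coefficients.

If a PSA-by-stage interaction is added, each group has eight parameters and Theorem 2 guarantees consistency of the penalty $(16/3)\log n$ per group. We do not claim that BIC fails for this particular small design. Theorem 4 says that no smaller charge per parameter is valid for all designs of its type.

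**6. Discussions.** Hartigan (1985) showed that a mixture likelihood ratio can diverge on an unbounded parameter set. The gain of $\log n$ from one freely placed short interval is familiar from scan statistics and change-point analysis [Chan and Walther (2013) and Verzelen et al. (2023)]. Our proof of that step is the standard truncated second moment argument. The new ingredients are the construction (4)–(5) and the matching rank inequality. Known failures of BIC such as that of Stone (1979) involve a dimension that grows with the sample size, whereas the dimension here is fixed.

The LCRM model is a mixture of experts with softmax gating [Jacobs et al. (1991)]. For Gaussian experts, Do et al. (2026) develop order selection on a compact parameter set, and Bariletto et al. (2026) study posterior contraction. Zhang and Zhang (2026) point out that duplicated experts with different gates can represent the true distribution exactly. Our constructions also use duplicates of the true group, and place the spurious groups between them. The lower bound on $R_n(G)$ uses only two distinct covariate-free component distributions with a bounded log-likelihood ratio, so it applies equally to latent class regression with categorical responses.

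Our inconsistency results concern maximized likelihood. They do not imply inconsistency of the posterior distribution of $G$ under a fixed proper prior. The upper bounds do apply to the logarithm of the pseudomarginal likelihood (LPML) used by Kim, Xi and Chen (2009). By Jensen's inequality, LPML is at most the posterior mean of the log-likelihood, and hence at most its supremum. Theorem 1 therefore bounds the excess of LPML over the true log-likelihood for every prior supported on the set in (C3), including priors tuned to the data.

The designs in which we prove that BIC fails have more than a hundred covariates, and the argument needs many subjects in each stratum. We have not determined the smallest such design. The exact constant for $p\ge3$, and upper bounds for discrete covariates combined with several continuous markers, are also not settled here.

## APPENDIX: PROOFS OF THEOREMS

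Throughout, $K$ is a positive constant that may change from line to line and does not depend on $n$ or $\gamma$. Put $L=\lceil A\log n\rceil$, where $A\ge4$ is a sufficiently large constant, and take $n$ large.

Let $Q_s$ be the distribution of $(y,\nu)$ in stratum $s$ when the failure time is standard exponential. With $\rho=e^{\mathbf x'\boldsymbol\beta}$, the density of group $k$ with respect to $Q_s$ is

$$q_k=e^y\{\theta_k\rho\,h_0(y)e^{-\rho H_0(y)}\}^\nu\exp\{-\theta_k(1-e^{-\rho H_0(y)})\},$$

and $p_\gamma=\sum_k\pi_kq_k$. By (C2) and (C3), these densities are uniformly bounded above and away from zero. Let $\mu$ be the measure under which $(s,u)$ has its true distribution and $(y,\nu)$ has conditional distribution $Q_s$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. Fix disjoint open intervals $U_1,\ldots,U_{G_0}$ around the true values of $\theta$.

LEMMA A.1. *For each $G$ there is a $c_0>0$ with the following property. If $p_\gamma(\cdot|s,u)$ is within $c_0$ of $p_0(\cdot|s,u)$ in $L^2(Q_s)$, then $\sum_{k:\theta_k\in U_j}\pi_k\ge c_0$ at $(s,u)$ for every $j$.*

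PROOF. Suppose first that the two densities are equal. Their survival functions then agree for small $y$, where they have the form

$$\sum_k\pi_k\exp\{-\theta_k(1-e^{-\rho\lambda_1y})\}.$$

By analyticity, these two expressions agree for all $y>0$. Each approaches its limit as $y\to\infty$ like a positive multiple of $e^{-\rho\lambda_1y}$, so they have the same value of $\rho\lambda_1$. Uniqueness of Laplace transforms shows that $\sum_k\pi_k\delta_{\theta_k}$ is the true mixing distribution at $(s,u)$. This distribution gives every $U_j$ positive mass.

If the lemma failed, there would be a sequence along which both the distance and the mass of some $U_j$ tend to zero. The variables $(s,u,\pi_1,\ldots,\pi_G,\boldsymbol\theta,\boldsymbol\beta,\boldsymbol\lambda)$ range over a compact set, and a limit point would contradict the first paragraph. □

Call group $k$ *visible* in stratum $s$ if $\max_u\pi_k\ge e^{-L/2}$ there. For a visible group, let

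$$I_{sk}=\{u\in[0,1]:\pi_k\ge e^{-L}\}.$$

This is an interval because $\log\pi_k$ is concave in $u$. Let $\delta_s(u)$ be the smallest length of such an interval containing $u$. The next lemma shows that the fitted density can have a sharp peak only on a short interval $I_{sk}$.

LEMMA A.2. *Fix $s$, and let $N=\sum_kP_k\pi_k$, where the $P_k$ are polynomials in $u$ of degree at most $L$ with $|P_k|\le1$ on $[0,1]$. Then*

$$|N(u)|\le L^K\{\delta_s(u)^{-1/2}\|N\|_{L^2[0,1]}+e^{-L/2}\},\qquad 0\le u\le1.$$

PROOF. Fix $u_0$, put $\delta=\delta_s(u_0)$, and let $\sigma_k$ be the slope of $\ell_k$. Among the numbers $2L^{1+5i}/\delta$, $0\le i\le G^2$, choose $\Lambda$ such that no $|\sigma_j-\sigma_k|$ lies in $(\Lambda,L^5\Lambda)$. Then $|\sigma_j-\sigma_k|\le\Lambda$ is an equivalence relation. It suffices to bound $N_B(u_0)$ for each equivalence class $B$, where $N_B=\sum_{j\in B}P_j\pi_j$.

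If $B$ has no visible member $k$ with $u_0\in I_{sk}$, then $|N_B(u_0)|\le Ge^{-L/2}$. Otherwise take such a $k$. By symmetry we may assume that $[u_0,u_0+\delta/2]\subset I_{sk}$. Put $H=[u_0,u_0+1/\Lambda]$. Concavity and $\Lambda\ge2L/\delta$ give $\pi_k(u)\ge\pi_k(u_0)/e$ on $H$. Hence

$$g(u)=N_B(u)\frac{\pi_k(u_0)}{\pi_k(u)}=\sum_{j\in B}P_j(u)\pi_j(u_0)e^{(\sigma_j-\sigma_k)(u-u_0)}$$

satisfies $g(u_0)=N_B(u_0)$ and $|g|\le e|N_B|$ on $H$. The exponents are bounded by 1 on $H$. By Taylor expansion, $g$ is within $Ke^{-L}$ there of a polynomial $P$ of degree at most $2L$.

For $j\notin B$, the function $\ell_j-\ell_k$ is at most $L$ on $H$ and has slope at least $L^5\Lambda$ in absolute value. So $\pi_j\le e^{-L}$ on $H$, apart from an interval of length at most $2|H|/L^4$. By Markov's inequality for polynomials, $|P|\ge\frac12\sup_H|P|$ on a subinterval of $H$ of length $|H|/(16L^2)$. On at least half of that subinterval, $|N-N_B|\le Ge^{-L}$, and hence $|P|\le e|N|+Ke^{-L}$. It follows that

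$$\sup_H|P|\le KL\Lambda^{1/2}\|N\|_{L^2[0,1]}+Ke^{-L}.$$

Since $\Lambda\le L^K/\delta$, the lemma follows. □

For each visible pair $(s,k)$, let $\varepsilon_{sk}$ be the smallest integer power of 2 that is at least $\max(|I_{sk}|,1/n)$. The *configuration* of $\gamma$ records the visible pairs and, for each of them, $\varepsilon_{sk}$ and the cell of the grid of mesh $\varepsilon_{sk}$ that contains the left endpoint of $I_{sk}$. Let $N_n$ be the number of configurations arising from

$$\mathcal B_n=\{\gamma:\|p_\gamma-p_0\|^2\le L^{3/2}/n\}.$$

LEMMA A.3. *If $G\ge G_0$, then $R_n(G)\le\log N_n+o_P(\log n)$. If $G<G_0$, then $P\{R_n(G)\le-n/K\}\to1$.*

PROOF. *Step* 1: *discretization.* For each $s,j,k$, truncate $\ell_j-\ell_k$ to $[-L,L]$. The resulting function is affine between two points $t_1\le t_2$ of $[0,1]$ and constant on either side. Record $t_1$, $t_2$ and its values at these points to accuracy $n^{-10}$. Also record $(\boldsymbol\theta,\boldsymbol\beta,\boldsymbol\lambda)$ to accuracy $n^{-2}$. Let $\Gamma_n$ contain one parameter for each possible record, so that $|\Gamma_n|\le n^K$.

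Two truncated functions with the same record differ by at most $n^{-2}$ everywhere if either has $t_2-t_1\ge n^{-5}$. Otherwise they do so outside an interval of length $2n^{-4}$. Truncation changes $\pi_k=1/\sum_je^{\ell_j-\ell_k}$ by at most $Ge^{-L}$. Thus two log densities with the same record differ by $O(n^{-2})$, except on a bounded number of such intervals, where they differ by $O(1)$. With probability tending to one, no two observed markers are within $n^{-3}$ of each other. On that event,

$$R_n(G)\le\max_{\Gamma_n}l_n+K.$$

*Step* 2: *localization.* Since the densities are bounded, the Hellinger affinity gives $Ee^{l_n(\gamma)/2}\le\exp(-2c_1n\|p_\gamma-p_0\|^2)$ for some $c_1>0$. Markov's inequality and a union bound show that, with probability tending to one,

$$l_n(\gamma)\le-c_1n\|p_\gamma-p_0\|^2\qquad\text{for all }\gamma\in\Gamma_n\setminus\mathcal B_n .$$

If $G<G_0$, Lemma A.1 gives $\|p_\gamma-p_0\|\ge c_0$ for all $\gamma$. This proves the second assertion.

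*Step* 3: *covering $\mathcal B_n$.* Write $p_\gamma-p_0=\sum_k\pi_k(q_k-p_0)$. For each $s$, $\nu$ and baseline time interval, $q_k-p_0$ extends holomorphically in $(y,u)$ to a fixed complex neighborhood of their range, with a uniform bound. For $A$ large, it is therefore within $n^{-2}$ of a polynomial of degree at most $L$ in each variable. Let $N$ be the sum obtained by substituting these polynomials.

For fixed $s$ and $u$, the function $N$ of $(y,\nu)$ lies in a fixed space of dimension at most $2J(L+1)$. Let $W_s$ be the sum of the squares of an orthonormal basis of this space in $L^2(Q_s)$. Then $\int W_s\,dQ_s\le2J(L+1)$. By the Cauchy–Schwarz inequality and (C1),

$$\int_0^1N(y,\nu,s,u)^2\,du\le KW_s(y,\nu)\|N\|^2$$

outside a fixed $Q_s$-null set. Apply Lemma A.2 where $\delta_s(u)\ge1/n$, and use $|p_\gamma-p_0|\le K$ elsewhere. For $\gamma\in\mathcal B_n$, we obtain

$$|p_\gamma-p_0|\le L^Kn^{-1/2}(1+W_s^{1/2})\sum_{k\text{ visible}}\varepsilon_{sk}^{-1/2}1\{u\in I^*_{sk}\},$$

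where $I^*_{sk}\supset I_{sk}$ is the union of the recorded grid cell and the next one. The right side depends on $\gamma$ only through its configuration, and its norm is at most $L^Kn^{-1/2}$.

The functions $p_\gamma-p_0$ form a definable family in the real exponential field. Their subgraphs are therefore a Vapnik–Chervonenkis class [Wilkie (1996) and Laskowski (1992)]. Any subfamily with envelope $F$ can be covered by $Kt^{-K}$ balls of radius $t\|F\|$, for $0<t<1$ [van der Vaart and Wellner (1996), Theorem 2.6.7]. Applying this to each configuration, we cover $\mathcal B_n$ by at most $L^KN_n$ balls of radius $n^{-1/2}$, centered at densities $p_{\gamma'}$ with $\gamma'\in\mathcal B_n$.

*Step* 4: *the maximum.* Since $Ee^{l_n(\gamma')}=1$, the maximum of $l_n$ over the centers is at most $\log N_n+K\log L$ with probability tending to one. For $\gamma\in\Gamma_n\cap\mathcal B_n$ with center $\gamma'$, put $\xi=\log(p_\gamma/p_{\gamma'})$. Then $|\xi|\le K$, $nE\xi^2\le K$ and

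$$nE\xi\le n\int\frac{(p_0-p_{\gamma'})(p_\gamma-p_{\gamma'})}{p_{\gamma'}}\,d\mu\le KL^{3/4}.$$

Bennett's inequality gives, for large $t$,

$$P\{l_n(\gamma)-l_n(\gamma')>KL^{3/4}+t\}\le(K/t)^{t/K}.$$

Taking $t$ to be a sufficiently large multiple of $\log n/\log\log n$ permits a union bound over $\Gamma_n$ and completes the proof. □

We turn to the rank inequality. A *contact* $i$ consists of a stratum $s$ and three distinct groups $k,j^-,j^+$. Let $\mathbf e_1,\ldots,\mathbf e_G$ be the standard basis of $\mathbb R^G$, and set

$$f_i^\pm=\mathbf w_s\otimes(\mathbf e_{j^\pm}-\mathbf e_k),\qquad\sigma_i^\pm=\mathbf v_s'(\mathbf b_k-\mathbf b_{j^\pm}).$$

We regard $f_i^\pm$ as a linear functional of $\mathbf a=(\mathbf a_1,\ldots,\mathbf a_G)$. For a nonempty set $\mathcal I$ of contacts, call $\mathbf b=(\mathbf b_1,\ldots,\mathbf b_G)$ *admissible* if $\sigma_i^->0>\sigma_i^+$ for all $i\in\mathcal I$. The logits $\ell_k$ and $\ell_{j^\pm}$ then cross at

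$$X_i^\pm=f_i^\pm(\mathbf a)/\sigma_i^\pm .$$

As $\mathbf a$ varies, the vector $X$ of crossing points ranges over a subspace $V_{\mathcal I}(\mathbf b)\subset\mathbb R^{2|\mathcal I|}$, whose dimension does not depend on $\mathbf b$. Let

$$\mathcal D=\{X:X_i^-=X_i^+\text{ for all }i\in\mathcal I\}.$$

Put $D=\lfloor d(G-1)/2\rfloor$ if $p=1$, and $D=\lfloor2d(G-1)/3\rfloor$ otherwise.

LEMMA A.4. *For every admissible $\mathbf b$, there is a subspace $V'$ of dimension at most $D$ such that*

$$\operatorname{dist}(X,V')\le K\operatorname{dist}(X,\mathcal D)\qquad\text{for all }X\in V_{\mathcal I}(\mathbf b).$$

*The constant $K$ does not depend on $\mathbf b$.*

PROOF. It suffices to prove that

$$(\mathrm A.1)\qquad\dim(V\cap\mathcal D)\le D$$

for every $V$ in the closure of the family $\{V_{\mathcal I}(\mathbf b)\}$ in the Grassmannian. Indeed, the lemma is trivial if $\dim V\le D$. Otherwise, (A.1) says that the $(D+1)$st smallest singular value of the projection from $V$ to $\mathcal D^\perp$ is positive. By compactness it is bounded away from zero, and we take $V'$ to be spanned by the singular vectors of the $D$ smallest values.

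*Step* 1: *the limiting space.* Let $V$ be the limit along a sequence of admissible $\mathbf b$. Write $e$ for an index $(i,\pm)$. After passing to a subsequence, there are positive sequences $\tau_1,\tau_2,\ldots$ with $\tau_t/\tau_{t+1}\to0$ such that each $e$ has a *level* $t$ for which $\sigma_e/\tau_t\to c_e\ne0$. Let $F_t$ be the span of the $f_e$ of level at most $t$, with $F_0=0$, and put

$$\bar F=\bigoplus_tF_t/F_{t-1}.$$

For $e$ of level $t$, let $\bar f_e$ be the class of $f_e/c_e$ in the $t$th summand. These vectors span $\bar F$. Also $\dim\bar F\le d(G-1)$, since every $f_e$ vanishes when all the $\mathbf a_k$ are equal.

Suppose that a combination $\sum_e\omega_ef_e/c_e$ over level $t$ lies in $F_{t-1}$. Evaluate this relation along a sequence of crossing vectors converging to $X\in V$, and divide by $\tau_t$. The terms of lower level tend to zero, so $\sum_e\omega_eX_e=0$. Hence $\bar f_e\mapsto X_e$ defines a linear functional on $\bar F$. If $X\in\mathcal D$, this functional vanishes on

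$$E=\operatorname{span}\{\bar f_i^--\bar f_i^+:i\in\mathcal I\}.$$

Therefore $\dim(V\cap\mathcal D)\le\dim\bar F-\dim E$, and (A.1) will follow from

$$(\mathrm A.2)\qquad\dim\bar F\le3\dim E\ \text{ for all }p,\qquad\dim\bar F\le2\dim E\ \text{ for }p=1.$$

*Step* 2: *two kinds of contacts.* Call a contact *balanced* if its two indices have the same level. For such a contact, let

$$g_i=f_i^-/c_i^--f_i^+/c_i^+ .$$

Since $c_i^->0>c_i^+$, each of $\mathbf w_s\otimes\mathbf e_k$, $\mathbf w_s\otimes\mathbf e_{j^-}$ and $\mathbf w_s\otimes\mathbf e_{j^+}$ has a nonzero coefficient in $g_i$. Let $E_t^0\subset F_t/F_{t-1}$ be spanned by the classes of the $g_i$ of level $t$. Put

$$E^0=\bigoplus_tE_t^0,\qquad r_0=\dim E^0,\qquad r_1=\dim E-r_0.$$

For an unbalanced contact, call the index of lower level *early* and the other *late*. The early vectors $\bar f_e$ span a space of dimension at most $r_1$ modulo $E^0$. To see this, choose a basis among them. The corresponding differences $\bar f_i^--\bar f_i^+$ are independent modulo $E^0$, because the component of lowest level in any nontrivial combination involves only the chosen early vectors. The same argument with the highest level gives the bound $r_1$ for the late vectors.

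*Step* 3: *the factor* 3. Call a subspace of $\mathbb R^d\otimes\mathbb R^G$ *split* if it has the form $\bigoplus_kS_k\otimes\mathbf e_k$. We build a split subspace containing $F_t$ by induction on $t$, starting from one that contains $F_{t-1}$.

First choose balanced contacts whose $g_i$ give a basis of $E_t^0$, and adjoin the three components of each. The enlarged space contains every $g_i$ of level $t$. Being split, it contains their components, and hence both $f_i^\pm$ for all balanced contacts of that level.

Next choose a basis modulo $E_t^0$ among the early vectors of level $t$, and adjoin the two components of each corresponding $f_e$. Finally, do the same for the late vectors. Only one component of a late $f_e$ can be new: its early partner lies in $F_{t-1}$, so $\mathbf w_s\otimes\mathbf e_k$ is already present.

The resulting space contains $F_t$. Summing over levels gives

$$\dim\bar F\le3r_0+2r_1+r_1=3\dim E.$$

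*Step* 4: *the factor* 2. If $p=1$, the slopes are scalars $b_k$ common to all strata. We may assume that every $(b_k-b_j)/\tau_t$ converges in $[-\infty,\infty]$. Fix $t$, and call two groups equivalent if this limit is finite. Choose a member $k_0$ of each equivalence class, and put $\bar b_k=\lim(b_k-b_{k_0})/\tau_t$ for $k$ in that class. Define a linear map by

$$B(\mathbf w\otimes\mathbf e_k)=\bar b_k\,\mathbf w\otimes\mathbf e_k .$$

The two groups in any $f_e$ of level below $t$ have the same value of $\bar b$, so $BF_{t-1}\subset F_{t-1}$. For a balanced contact of level $t$, we have $c_i^\pm=\bar b_k-\bar b_{j^\pm}$, and thus

$$(B-\bar b_k)g_i=\mathbf w_s\otimes(\mathbf e_{j^+}-\mathbf e_{j^-})=f_i^+-f_i^- .$$

Since $c_i^-\ne c_i^+$, both $f_i^\pm$ lie in the span of $g_i$ and $Bg_i$. Modulo $F_{t-1}$, they all lie in $E_t^0+BE_t^0$, which has dimension at most $2\dim E_t^0$. Adding the early and late vectors gives

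$$\dim\bar F\le2r_0+r_1+r_1=2\dim E.$$

This proves (A.2). □

PROOF OF THEOREM 1. By Lemma A.3, it remains to show that $N_n\le L^Kn^c$. There are at most $L^K$ choices of the visible pairs and the numbers $\varepsilon_{sk}$, so we fix them and count the grid cells.

(a) Let $\gamma\in\mathcal B_n$. In each stratum, the conclusion of Lemma A.1 holds outside a set of marker values of measure less than $L^2/n$. In particular, every $U_j$ contains some $\theta_k$. Choose $j$ such that the number $G'$ of groups with $\theta_k\in U_j$ is at most $\lfloor G/G_0\rfloor$, and let $M(u)$ be the largest logit of these groups. Then $\ell_k-M\ge\log\pi_k$ everywhere, while outside the exceptional set,

$$\ell_k-M\le\log\pi_k+\log(G/c_0).$$

Enlarge $I_{sk}$ by $L^2/n$ on each side. The enlarged interval must contain $0$, $1$ or a breakpoint of $M$. Otherwise $\ell_k-M$ would be affine on it, at least $-L/2$ at a point of $I_{sk}$, and less than $-L/2$ at points on both sides of $I_{sk}$.

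It follows that once the breakpoints of $M$ are known to accuracy $1/n$, at most $L^K$ configurations remain. The possible breakpoints are located to that accuracy by the signs of the pairwise differences of the $G'$ logits at the points $i/n$ in each stratum. These are $O(n)$ linear forms in $(d+p)(G'-1)$ variables, so they have $O(n^{(d+p)(G'-1)})$ sign vectors. The number of choices of the $G'$ groups is bounded, and (a) follows.

(b) and (c). If $I_{sk}$ contains 0 or 1, there are $O(1)$ choices for its cell. Otherwise write $I_{sk}=[u^-,u^+]$, and let $j^\pm$ have the largest logit at $u^\pm$. The function $\ell_k-\ell_{j^\pm}$ lies in $[-L,-L+\log G]$ at $u^\pm$, and it is at least $-L/2$ at the maximizer of $\pi_k$. Its slope is therefore positive for $j^-$, negative for $j^+$, and at least $L/(3|I_{sk}|)$ in absolute value. We obtain a contact whose two crossing points lie within $4\varepsilon_{sk}$ of $u^-$.

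Fix the set $\mathcal I$ of these contacts, for which there are boundedly many choices. If it is empty, there is nothing more to count. Otherwise $\mathbf b$ is admissible. The orthogonal projector onto $V_{\mathcal I}(\mathbf b)$ is a rational function of $\mathbf b$. It is unchanged by a common translation or positive scaling of the $\mathbf b_k$. These projectors thus form a fixed bounded semialgebraic set of dimension at most $p(G-1)-1$.

A bounded semialgebraic set of dimension $l$ has a $1/n$-net of size $O(n^l)$ [Yomdin and Comte (2004), Chapter 5]. At the cost of a factor $Kn^{p(G-1)-1}$, we may therefore fix an admissible $\tilde{\mathbf b}$ and assume that the bounded vector $X$ is within $K/n$ of some $\tilde X\in V_{\mathcal I}(\tilde{\mathbf b})$.

Number the contacts so that their lengths satisfy $\varepsilon_1\ge\varepsilon_2\ge\cdots\ge1/n$, and put $\varepsilon_0=1$. The subvector $(\tilde X_j^\pm)_{j\ge i}$ is within $K\varepsilon_i$ of the corresponding space $\mathcal D$. By Lemma A.4 applied to the contacts $j\ge i$, it is within $K\varepsilon_i$ of a fixed subspace of dimension at most $D$. Given its cell in the grid of mesh $\varepsilon_{i-1}$, it therefore has at most $K(\varepsilon_{i-1}/\varepsilon_i)^D$ possible cells in the grid of mesh $\varepsilon_i$.

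The product of these bounds is at most $Kn^D$, and the cells determine the configuration up to $O(1)$ choices. Hence

$$N_n\le L^Kn^{D+p(G-1)-1},$$

which gives (b) and (c). □

PROOF OF THEOREM 2. We have $R_n(G_0)\ge0$, so the last assertion of Theorem 1 excludes $G<G_0$. For $G>G_0$, it suffices that $c<\kappa(d+p+1)(G-G_0)$.

If $G_0\ge2$, part (a) gives $c\le(d+p)(G-G_0)/2$. This is enough in all three cases, since each has $\kappa\ge1/2$. If $G_0=1$, part (c) gives the required inequality in case (ii), and part (b) gives it in case (iii). □

PROOF OF THEOREM 3. Theorem 1(a) gives $R_n(1)=o_P(\log n)$, so it suffices to bound $R_n(G)$ from below.

Divide the $G$ groups into *marked* and *unmarked* groups. Call a set of strata *free* if the following holds for every choice of closed intervals of a common positive length in $[0,1]$, one in each stratum of the set. There are logits of the form (2) whose marked maximum is strictly greater than their unmarked maximum in the interiors of these intervals, and strictly smaller at every $(s,u)$ outside the intervals.

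*Step* 1: *$f$ free strata give $R_n(G)\ge f\log n-o_P(\log n)$.* Choose an allowed $\theta_*$ different from the true value. Let $q_*$ be the density with this value and the true $(\boldsymbol\beta,\boldsymbol\lambda)$. Then $\xi=\log(q_*/p_0)$ is bounded and independent of $(s,u)$, with $Ee^\xi=1$ and $E(\xi e^\xi)>0$.

Fix $0<\eta<1$ and put $t_n=(1-\eta)\log n$. Define $\varepsilon$ by

$$n\varepsilon P(s)E(\xi e^\xi)=t_n,$$

where $P(s)$ is the common probability of a stratum. In one stratum, take $N=\lfloor1/\varepsilon\rfloor$ consecutive intervals of length $\varepsilon$, and let $\Lambda_j$ be the sum of $\xi$ over the subjects in the $j$th. Set

$$Z=\frac1N\sum_{j=1}^Ne^{\Lambda_j}1\{|\Lambda_j-t_n|\le\eta t_n\}.$$

Under the distribution with likelihood ratio $e^{\Lambda_j}$, the variable $\Lambda_j$ has mean $t_n$ and variance $O(t_n)$. Hence $EZ\to1$. For $j\ne j'$, we have $Ee^{\Lambda_j+\Lambda_{j'}}=1$. Since $N$ is of order $n/\log n$,

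$$EZ^2\le1+n^{1-\eta^2}/N\to1.$$

Thus $P(Z>0)\to1$. With probability tending to one, every free stratum therefore contains an interval with $\Lambda_j\ge(1-\eta)^2\log n$.

Choose logits for these intervals. Give the marked groups the value $\theta_*$, give the unmarked groups the true value, and multiply all logits by a factor tending to infinity. Almost surely no marker falls on a grid point, so $l_n$ tends to the sum of the chosen $\Lambda_j$. Hence $R_n(G)\ge f(1-\eta)^2\log n$ with probability tending to one. Since $\eta$ is arbitrary, the claim follows.

*Step* 2: *Design* I. Arrange the $3r$ binary covariates into three words $\omega_1,\omega_2,\omega_3\in\{0,1\}^r$, and identify $\{0,1\}^r$ with $\{1,\ldots,m\}$. Let $\rho_l(i)$ be the Hamming distance from $\omega_l$ to $i$. For fixed $i$, this is an affine function of the covariates. Put

$$(t_1,t_2,t_3)=(1+T,\,1,\,2-T).$$

Call a stratum *selected* if $(\omega_1,\omega_2,\omega_3)=(i,j,k)$ has distinct entries, $(\zeta_i,\zeta_j,\zeta_k)=(t_1,t_2,t_3)$, and all other scores are zero. Each ordered triple of distinct indices gives two selected strata, one for each value of $T$. We show that these $2m(m-1)(m-2)$ strata form a free set.

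Given the intervals, use (5) to define $\alpha_1^{ijk},\alpha_2^{ijk},\alpha_3^{ijk}$ for each triple. These numbers are at most 3 in absolute value. Put $M=12m+2$. Introduce $3m(m-1)$ groups, indexed by ordered pairs of distinct indices, with logits

$$\begin{aligned}
A_{ij}&=(2-T)u+\sum_{k\ne i,j}\alpha_1^{ijk}\zeta_k-M\{\rho_1(i)+\rho_2(j)\},\\
B_{jk}&=-(1+T)u+\sum_{i\ne j,k}\alpha_2^{ijk}\zeta_i-M\{\rho_2(j)+\rho_3(k)\},\\
C_{ik}&=\sum_{j\ne i,k}\alpha_3^{ijk}\zeta_j-M\{\rho_1(i)+\rho_3(k)\}.
\end{aligned}$$

Only the groups $C_{ik}$ are marked. Apart from the term containing $M$, each logit is at most $6m$ in absolute value.

Add $9m+1$ unmarked groups with logits $M(\chi-1/2)$, where $\chi$ runs through the integer-valued affine functions

$$\pm(\zeta_i-t_l)-2\rho_l(i),\qquad1-\rho_l(i)-\rho_{l'}(i)\quad(l<l'),\qquad\sum_{i=1}^m\zeta_i-4,$$

for $1\le i\le m$ and $l,l'\in\{1,2,3\}$. All these functions are nonpositive exactly in the selected strata. Indeed, the first family forces $\zeta_{\omega_l}=t_l$, the second forces the three words to be distinct, and the last then forces the other scores to vanish. The total number of groups is $3m(m+2)+1$.

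In a stratum that is not selected, one of the added logits is at least $M/2>6m$, and so exceeds every marked logit. In a selected stratum with words $(i,j,k)$, all logits other than $A_{ij}$, $B_{jk}$ and $C_{ik}$ are below $-6m$. These three reduce to (4), so the marked group has the largest logit precisely on the prescribed interval.

*Step* 3: *Design* II. Label six groups by the two-element subsets of $\{1,2,3,4\}$. Give $\{1,3\}$ and $\{2,4\}$ the marker term $(2-T)u$. Give $\{1,4\}$ and $\{2,3\}$ the marker term $-(1+T)u$. The groups $\{1,2\}$ and $\{3,4\}$ are marked and have no marker term. For every pattern $(i,j,k)$ in (6), the groups $\{i,j\}$, $\{j,k\}$ and $\{i,k\}$ are of the first, second and third kind, respectively.

Since $\zeta_1+\cdots+\zeta_4=0$, any linear function of the four scores is available separately in each block. For a given block and pattern, obtain $\alpha_1,\alpha_2,\alpha_3$ from (5). Within that block, give $\{i,j\}$ the coefficient $\alpha_1$ on $\zeta_k$, give $\{j,k\}$ the coefficient $\alpha_2$ on $\zeta_i$, and give $\{i,k\}$ the coefficient $-\alpha_3/3$ on $\zeta_j$. Each group has zero coefficients on the two scores in its own label. No coefficient is assigned twice, because the four patterns have different underlying sets.

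Finally, use the pattern effects to subtract a large constant from the three groups whose labels are not contained in $\{i,j,k\}$. The other three logits are those in (4). Hence the $8r$ strata form a free set.

*Step* 4: *Design* III. For the interval $[u_s,u_s+\varepsilon]$ at level $s$, use the unmarked logits $u-u_s-\varepsilon$ and $u_s-u$, and the marked logit 0. The $d$ strata form a free set.

In each design, the criterion in (3) at $G$ exceeds its value at 1 by at least

$$\{f-\kappa(d+p+1)(G-1)\}\log n-o_P(\log n).$$

This proves the last assertion. □

PROOF OF THEOREM 4. Sufficiency follows from Theorem 2(ii) and (iii). If $p=1$ and $\kappa<1/2$, apply Theorem 3 to Design III with $d$ large. If $p=2$ and $\kappa<2/3$, apply it to Design I with $r$ large. □

## REFERENCES

Bariletto, N., Nguyen, H., Ho, N. and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

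Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23** 409–428.

Do, T., Mai, T. N., Nguyen, T., Ho, N., Nguyen, B. T. and Drovandi, C. (2026). Dendrograms of mixing measures for softmax-gated Gaussian mixture of experts: Consistency without model sweeps. *AISTATS 2026*. arXiv:2510.12744.

Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *J. Roy. Statist. Soc. Ser. B* **79** 323–380.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **II** 807–810. Wadsworth.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* **3** 79–87.

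Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

Kim, S., Xi, Y. and Chen, M.-H. (2009). A new latent cure rate marker model for survival data. *Ann. Appl. Statist.* **3** 1124–1146.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* **45** 377–384.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461–464.

Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz. *J. Roy. Statist. Soc. Ser. B* **41** 276–278.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** 1051–1094.

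Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math.* **1834**. Springer, Berlin.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.
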